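# A Short Proof of the Convergence Theorem for "Threshold Accepting"

Claude

*Autonomous unpublished manuscript*

**Abstract.** Althöfer and Koschnick proved that a single finite sequence of nonnegative integer thresholds serves all connected undirected graphs with at most $n$ vertices and costs in $[0,a]$: with probability at least $1-\varepsilon$, Threshold Accepting ends within $(n-2)(n-1)$ of the optimal cost. We give a short proof that needs no result on Simulated Annealing, only the convergence of a finite Markov chain to its stationary distribution. The same proof lowers the bound to $\lfloor (n-1)/2\rfloor$. For integer thresholds this is best possible when $\varepsilon<1/2$ and $a\ge\lfloor (n-1)/2\rfloor$.

## 1. Introduction

In combinatorial optimization one wants to minimize a cost function $C$ on a finite set of configurations. Local search does this by repeatedly drawing a neighbor $j$ of the current configuration $i$ and deciding whether to move there. To leave a local minimum it must sometimes accept an increase in cost. *Simulated Annealing* (SA) [9] leaves this decision to chance. *Threshold Accepting* (TA), due to Dueck and Scheuer [3] and to Moscato and Fontanari [11], fixes numbers $T_0,T_1,\ldots\ge 0$ in advance and makes the move at time $k$ exactly when

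$$C(j)-C(i)\le T_k .$$

Althöfer and Koschnick [1] showed that one threshold sequence can be chosen for all instances of bounded size and bounded costs. We know of no other proof of their theorem. Their argument has three parts:

1. A theorem of Gelfand and Mitter [5] on SA with logarithmic cooling is extended from vertex costs to arc costs.
2. A set of cheap vertices satisfying the hypotheses of that theorem is constructed.
3. The instances are divided into finitely many classes by rounding, and a threshold sequence is obtained by averaging.

We keep the idea of the third part. The underlying view of SA as TA with random thresholds also appears in Hajek and Sasaki [6]. The first two parts, including the theorem of Gelfand and Mitter, are replaced by a single elementary lemma. All our thresholds are drawn from the same distribution, so there is no cooling, and only a stationary distribution has to be estimated.

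That estimate uses the standard fact that stationary flow is balanced across every cut (see Kelly [8]). Connors and Kumar [2] used balance across cuts to analyze chains of annealing type. Estimates of the same kind can be derived from the tree formula of Freidlin and Wentzell [4], and convergence conditions for local search with random thresholds, without reversibility, were given by Johnson and Jacobson [7]. We assume none of these results.

The model and the results are stated in Section 2 and the proofs are given in Section 3. Some remarks follow in Section 4.

## 2. The Model and the Results

The configurations are the vertices of a finite, undirected, connected graph $G=(V,E)$. The minimum of the cost function $C:V\to\mathbb R$ is denoted by $C_{\rm opt}$, and $X(k)$ is the configuration after $k$ steps. If $X(k)=i$, a neighbor $j$ is selected with probability $g_{ij}>0$, and

$$X(k+1)=\begin{cases} j & \text{if } C(j)-C(i)\le T_k,\\ i & \text{otherwise.}\end{cases}$$

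The usual choice is $g_{ij}=1/\deg(i)$. We allow arbitrary positive selection probabilities, fixed in advance for each graph and independent of $C$. On a graph with one vertex nothing moves. As in [1], the threshold $0$ is permitted.

We use only the following textbook result [10, Chapters 1 and 4].

**Result** (Markov chain convergence). *A finite, irreducible, aperiodic transition matrix $P$ has a stationary distribution $\pi=\pi P$, and $(P^K)_{ij}\to\pi_j$ as $K\to\infty$, for all $i,j$.*

**Theorem.** *Let $\varepsilon>0$, $a>0$, and an integer $n\ge1$ be given. There is a finite sequence $(T_k)_{k=0}^{K-1}$ of nonnegative integers such that, for every connected undirected graph with $|V|\le n$, every $C:V\to[0,a]$, and every starting vertex, TA with these thresholds satisfies*

$$\Pr\left\{C(X(K))-C_{\rm opt}\le\left\lfloor\frac{n-1}{2}\right\rfloor\right\}\ge 1-\varepsilon .$$

The conclusion then also holds for a random starting vertex. Since $\lfloor (n-1)/2\rfloor\le (n-2)(n-1)$ for all $n\ge1$, this contains the theorem of [1]. A change of scale gives any desired accuracy.

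**Corollary.** *Let $\varepsilon,a,n$ be as above, and let $\delta,h>0$ satisfy $h\lfloor (n-1)/2\rfloor\le\delta$. There is a finite threshold sequence in $\{0,h,2h,\ldots\}$ which yields $\Pr\{C(X(K))-C_{\rm opt}\le\delta\}\ge1-\varepsilon$ for all the graphs, cost functions, and starting vertices of the theorem.*

The corollary of [1] is the case $n\ge3$, $h=\delta/((n-2)(n-1))$.

The bound in the theorem cannot be lowered if $\varepsilon<1/2$ and $a\ge\lfloor (n-1)/2\rfloor$. This is trivial for $n\le2$ and otherwise follows from the next statement.

**Proposition 2.1.** *Let $n\ge3$, $m=\lfloor (n-1)/2\rfloor$, and $b<m$. Consider the path with $2m+1\le n$ vertices and any starting distribution. For every sequence $(T_k)_{k=0}^{K-1}$ of nonnegative integers there is a cost function $C:V\to[0,m]$ with*

$$\Pr\{C(X(K))-C_{\rm opt}>b\}\ge\tfrac12 .$$

## 3. The Proofs

Fix $n$, and consider a pair $(G,C)$ with $|V|\le n$. Call a vertex $v$ *bad* if $C(v)-C_{\rm opt}>\lfloor (n-1)/2\rfloor$. A bad vertex satisfies

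$$2\lceil C(v)-C_{\rm opt}\rceil\ge n. \tag{3.1}$$

Let $0<q<1$. Draw nonnegative integer thresholds, independently of each other and of the selection of neighbors, with

$$\Pr\{T_k\ge t\}=q^{2t-1}\qquad\text{for } t=1,2,\ldots. \tag{3.2}$$

**Lemma 3.1.** *With the random thresholds* (3.2) *and any starting vertex,*

$$\lim_{q\to0}\ \lim_{K\to\infty}\Pr\{X(K)\text{ is bad}\}=0 .$$

*Proof of Lemma 3.1.* We may assume that $C$ is not constant, since otherwise no vertex is bad. The process $X(k)$ is a homogeneous Markov chain. Its transition probability from $i$ to a neighbor $j$ is

$$P_{ij}=g_{ij}\Pr\{T_0\ge C(j)-C(i)\}>0,$$

so it is irreducible. It is aperiodic because an uphill move exists and is rejected when $T_k=0$. Hence the distribution of $X(K)$ tends to a stationary distribution $\pi$. It suffices to show that $\pi_v\to0$ as $q\to0$ for each bad vertex $v$.

Let $\gamma$ be the smallest selection probability $g_{ij}$ of $G$. For neighbors $i,j$ put $d=C(j)-C(i)$. Then $P_{ij}/P_{ji}=(g_{ij}/g_{ji})\,q^{e}$, where $e$ equals $2\lceil d\rceil-1$, $0$, or $2\lfloor d\rfloor+1$ according as $d>0$, $d=0$, or $d<0$. In each case $e\ge2\lceil d\rceil-1$, so

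$$\frac{P_{ij}}{P_{ji}}\le\gamma^{-1}q^{\,2\lceil C(j)-C(i)\rceil-1}. \tag{3.3}$$

Call a step $i\to j$ along an edge *forward* if $\pi_jP_{ji}\le\pi_iP_{ij}$. Fix an optimal vertex $u$, and let $S$ consist of $u$ and all vertices reachable from it by forward steps. Stationarity gives

$$0=(\pi P)(S)-\pi(S)=\sum_{\substack{i\in S,\ j\notin S\\ \{i,j\}\in E}}(\pi_jP_{ji}-\pi_iP_{ij}).$$

No forward step leaves $S$, so every term of this sum is positive. The sum is therefore empty, and $S=V$ because $G$ is connected.

Thus a bad vertex $v$ is reached from $u$ by a path of $r\le n-1$ forward steps. Each step $i\to j$ satisfies $\pi_j\le\pi_i\,P_{ij}/P_{ji}$. Combine these inequalities along the path, using (3.3) and $\lceil x\rceil+\lceil y\rceil\ge\lceil x+y\rceil$. With (3.1) we obtain

$$\pi_v\le\pi_u\,\gamma^{-r}q^{\,2\lceil C(v)-C(u)\rceil-r}\le\gamma^{-(n-1)}\,q. \qquad\square$$

*Proof of the Theorem.* An *instance* consists of a connected graph on $V=\{1,\ldots,|V|\}$ with $|V|\le n$, a function $C:V\to[0,a]$, and a starting vertex. Call two instances *equivalent* if they have the same graph, the same starting vertex, the same bad vertices, and the same integers $\lceil C(j)-C(i)\rceil$ for all ordered pairs of neighbors. These integers are bounded in absolute value by $\lceil a\rceil$, so there are finitely many classes.

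For an integer $T$, the conditions $d\le T$ and $\lceil d\rceil\le T$ are the same. Under any fixed sequence of integer thresholds, equivalent instances therefore have the same probability of ending in a bad vertex. Choose one instance from each class, and let $F(T_0,\ldots,T_{K-1})$ be the sum of these probabilities over the chosen instances.

Now draw the thresholds according to (3.2). Lemma 3.1, applied to each of the finitely many summands, gives

$$\lim_{q\to0}\ \lim_{K\to\infty}\mathbb E\,F(T_0,\ldots,T_{K-1})=0 .$$

So $\mathbb E F<\varepsilon$ for some $q$ and $K$, and hence $F<\varepsilon$ for some sequence $(T_k)_{k=0}^{K-1}$. With this sequence every instance ends in a bad vertex with probability less than $\varepsilon$. $\square$

*Proof of the Corollary.* Apply the theorem with $a/h$ in place of $a$ to the cost functions $C/h$, and multiply the thresholds by $h$. $\square$

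*Proof of Proposition 2.1.* Label the vertices of the path $-m,\ldots,m$ in order. Choose $0<\eta<1$ with $m(1-\eta)>b$, and put

$$C^+(i)=\begin{cases} m+i & \text{if } i\le0,\\ m-\eta i & \text{if } i\ge0,\end{cases}\qquad\qquad C^-(i)=C^+(-i).$$

Both functions take values in $[0,m]$ and have minimum $0$. For both, a step away from the middle vertex is always accepted, and a step toward it is accepted exactly when $T_k\ge1$. So $X(K)$ has the same distribution in the two cases.

One of the events $\{X(K)\ge0\}$ and $\{X(K)\le0\}$ has probability at least $1/2$. On the first we have $C^+(X(K))>b$, and on the second $C^-(X(K))>b$. $\square$

## 4. Concluding Remarks

1. The exponent in (3.2) has a simple meaning. Integer thresholds cannot distinguish between cost increases in the same interval $(t-1,t]$. Our distribution accepts all of them with the probability that SA, at temperature $1/(2\log(1/q))$, assigns to the midpoint $t-\frac12$. The error is at most $\frac12$ per edge, and a path has at most $n-1$ edges.

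2. Like the proof in [1], ours does not exhibit a specific sequence, and we have not estimated $K$. It does show that random sequences usually work. If $q$ and $K$ are chosen so that $\mathbb EF<\varepsilon\beta$, then by Markov's inequality a sequence drawn from (3.2) serves all instances at once with probability at least $1-\beta$.

3. Althöfer and Koschnick conjectured a strengthening of their Lemma 3.2 which would give the bound $n-2$ in their theorem. That bound follows from ours, since $\lfloor (n-1)/2\rfloor\le n-2$ for $n\ge2$. The conjecture itself concerns sets satisfying the conditions of Gelfand and Mitter, and we make no claim about it.
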